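\documentclass[12pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,algorithm,algorithmic}

\def\P{\mathbb{P}}
\def\E{\mathbb{E}}
\def\R{\mathbb{R}}
\def\AA{\mathcal{A}}
\def\CC{\mathcal{C}}
\def\eps{\varepsilon}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\ip}[2]{\langle#1,#2\rangle}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}

\title{Instance-Optimal Conservative Contextual Linear Bandits}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A conservative bandit algorithm must keep its cumulative reward above a fraction $1-\alpha$ of that of a baseline at all times. In the worst case this costs regret of order $1/\alpha$. We ask what it costs on the problem at hand. For $d$-dimensional linear bandits with i.i.d.\ contexts from an unknown distribution, we give one safe algorithm, {\em hedged linear UCB} (HLUCB), whose regret on every instance and for every $\alpha$ is at most the sum of {\bf 1)} the unconstrained rate $\widetilde O(d\sqrt T)$ and {\bf 2)} $\widetilde O(d^2)$ times the regret of {\em any} other safe algorithm on that instance. The other algorithm may be designed for the true parameter and may see all future contexts, provided that it is safe on a larger ball of parameters. Neither the factor $d^2$ nor the i.i.d.\ assumption can be removed. The proof identifies the price of safety with an explicit quantity, which yields a dichotomy for convex action sets. If the rewards of the baseline refute its own optimality, the price is only logarithmic in $1/\alpha$. Otherwise it lies between $\alpha^{-2/3}$ and $\alpha^{-1}$, and both ends occur.
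\end{abstract}

\section{Introduction}

A company that already has a working strategy will adopt a learning algorithm more readily if the algorithm is certain not to do much worse. In the {\em offline} version of this problem, one looks in logged data for a policy that improves on the baseline under every plausible model~\cite{petrik}, and such a policy need not exist. In the {\em online} version, the company tolerates the loss of a fraction $\alpha$ of the baseline's reward, and the learner spends this allowance on exploration. The company would like $\alpha$ to be tiny. It therefore needs to know how much a small $\alpha$ slows down learning in its own system, and whether a different algorithm would do better there.

The online problem was posed for multi-armed bandits by Wu et al.~\cite{wu} and for contextual linear bandits by Kazerouni et al.~\cite{kaz}, whose paper is our starting point. Their algorithm, CLUCB, adds $\widetilde O\big(d^2\Delta_h/(\alpha r_l(\alpha r_l+\Delta_l))\big)$ to the regret of linear UCB (LUCB)~\cite{aps}, when the baseline has reward at least $r_l$ and a suboptimality gap in $[\Delta_l,\Delta_h]$. Later work refined the safety test~\cite{garcelon,cheng} and treated nonlinear rewards~\cite{deb}. Yang et al.~\cite{yang} gave a matching lower bound for a fixed action set and gap. That bound concerns the hardest instance, and Garcelon et al.~\cite{garcelon} observed that algorithms with the same worst-case guarantee can differ greatly in practice. Some favorable cases are also known. For example, a randomized baseline with full support can be protected at a constant expected loss~\cite{muller}. To our knowledge, no earlier result determines the price of safety of an arbitrary instance.

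We do so for i.i.d.\ contexts, under the constraint of~\cite{kaz}. Our benchmark, defined in Section~\ref{sec:form}, is any safe algorithm, including one that is built for the true instance and sees all future contexts. Without the constraint, such an algorithm would have zero regret. With it, even this algorithm must collect evidence before it acts, because it has to remain safe if the parameter is different. In Section~\ref{sec:alg} we introduce HLUCB. While it cannot afford to run LUCB, it combines actions from different rounds so that their risks cancel, and it reinvests the proceeds. In Section~\ref{sec:opt} we prove our main result (Theorem~\ref{thm:main}): on every instance and for every benchmark algorithm $\mathsf A$, with high probability,
\[
R_T(\mathrm{HLUCB})\;\le\;\widetilde O(d\sqrt T)+\widetilde O(d^2)\cdot\E R_T(\mathsf A).
\]
Here $\widetilde O$ treats the norm bounds as constants and hides logarithms, including one factor $\log(1/\alpha)$. We also show that $d^2$ is the right factor, and that no such theorem holds for arbitrary context sequences. In Section~\ref{sec:small} we determine when $\alpha$ can be made negligible at essentially no cost.

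Several ingredients come from earlier work. Certifying the {\em sum} of the played feature vectors is the safety test of~\cite{kaz}. Their analysis bounds this sum by the triangle inequality, whereas we steer it toward cancellation. Saving a budget before running an unconstrained algorithm appears in~\cite{wu,yang}, and risking only past winnings appears in safe opponent exploitation~\cite{ganzfried}. We learn a dual vector from a sample, as in online allocation~\cite{devanur}. We control fluctuations by online thinning~\cite{dwivedi}, using the linear feedback rule of the self-balancing walk~\cite{als}.

\section{Problem Formulation}
\label{sec:form}

This section describes the model, the benchmark, and the quantity that governs both of our bounds. We write $\norm{x}_Q=\sqrt{x^\top Qx}$, and $c,C$ denote positive absolute constants.

\subsection{Linear Bandit}

The horizon $T$ is known. In round $t$, the agent sees a context $X_t$, which includes a compact set $\AA_t\subset\R\times\R^d$ of actions. An action $a=(m_a,\phi_a)$ consists of a known offset and a feature vector, and its mean reward under the parameter $\theta$ is $r_a(\theta)=m_a+\ip{\theta}{\phi_a}$. The agent plays $a_t\in\AA_t$ and observes $y_t=r_{a_t}(\theta^*)+\eta_t$.

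\begin{assumption}
Each $X_t$ is drawn from a fixed unknown distribution, independently of the past. Given everything up to the choice of $a_t$, the noise $\eta_t$ is $1$-sub-Gaussian.
\end{assumption}

\begin{assumption}
\label{as:bound}
For known $B,D>0$, we have $\norm{\theta^*}\le B$, and every action satisfies $\norm{\phi_a}\le D$ and $r_a(\theta^*)\in[0,1]$.
\end{assumption}

An {\em instance} is a parameter together with a context distribution. The regret is $R_T=\sum_{t\le T}\big(\max_{a\in\AA_t}r_a(\theta^*)-r_{a_t}(\theta^*)\big)$.

\subsection{Conservative Linear Bandit}

A context $X=(\AA,b,\eps)$ also specifies a baseline action $b\in\AA$ and an {\em allowance} $\eps\in[\eps_l,1]$, where $\eps_l>0$ is known. For an action $a$ in this context, let
\[
g_a(\theta)=\eps+r_a(\theta)-r_b(\theta),\qquad x_a=\phi_a-\phi_b .
\]
The {\em budget} after $t$ rounds is $W_t(\theta)=\sum_{i\le t}g_{a_i}(\theta)$. It is affine in $\theta$, with gradient $z_t=\sum_{i\le t}x_{a_i}$.

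\begin{definition}[Performance Constraint]
The agent must ensure that
\begin{equation}
\label{eq:con}
W_t(\theta^*)\ge0\qquad\text{for all }t\le T .
\end{equation}
\end{definition}

Let $g^*_t=\max_{a\in\AA_t}g_a(\theta^*)\in(0,2]$ and $G=\E g_t^*$. Thus $G$ is the mean gap of the baseline plus the mean allowance, and
\begin{equation}
\label{eq:id}
R_t=\sum_{i\le t}g_i^*-W_t(\theta^*).
\end{equation}

\paragraph{Remark 1.} With $\eps=\alpha r_b(\theta^*)$ and $\eps_l=\alpha r_l$, condition~\eqref{eq:con} is exactly the constraint of~\cite{kaz}. Knowing the reward function of the baseline amounts to knowing the component of the parameter in the span of the baseline's features. We put this component into the offsets and project the features onto the orthogonal complement, so that $\phi_b=0$. If the baseline's reward is unknown, we take zero offsets and $\eps=\alpha r_l$, and then~\eqref{eq:con} implies the constraint of~\cite{kaz}. Our results cover both cases.

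\subsection{Reference Algorithms and the Escape Time}

\begin{definition}[Reference Algorithm]
\label{def:ref}
Fix the context distribution, and let the noise be independent standard Gaussian. A {\em reference algorithm} chooses $a_t$ from $X_1,\dots,X_T$, the past rewards, and an independent random seed. For at least one of the pairs
\[
(B',\delta')=(17\sqrt d\,B,\ 1/100)\qquad\text{and}\qquad(B',\delta')=(17B,\ 100^{-d}),
\]
it satisfies $\P_\theta[W_t(\theta)\ge0\ \forall t\le T]\ge1-\delta'$ whenever $\norm\theta\le B'$.
\end{definition}

A reference algorithm may be designed for $\theta^*$, and it need not learn anything under other parameters. Its one handicap is that it must be safe on the whole ball of radius $B'$, while HLUCB with input $B$ is safe on the whole ball of radius $B$.

Now picture an agent with budget $s>0$ whose uncertainty is the ellipsoid
\[
\Theta_Q=\{\theta^*+Q^{1/2}\xi:\norm\xi\le1\},\qquad 0\preceq Q\preceq16B^2I .
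\]
Call an action {\em affordable} if $g_a(\theta^*)\ge2\norm{x_a}_Q-s$. The baseline is always affordable. The agent makes progress by enlarging its budget or by shrinking its ellipsoid. Accordingly, we define the {\em score} of $a$ under $\theta$ as $g_a(\theta)/s+\norm{\phi_a}_Q^2$, and we set
\begin{equation}
\label{eq:rho}
h_\theta(X)=\min\Big\{1,\ \max_{a\text{ affordable}}\Big(\frac{g_a(\theta)}s+\norm{\phi_a}_Q^2\Big)\Big\},
\qquad
\rho(Q,s)=\min_{\theta\in\Theta_Q}\E h_\theta(X).
\end{equation}
The rate $\rho$ is small when some plausible parameter makes all affordable actions look both unprofitable and uninformative.

\begin{definition}[Escape Time]
Let $s_0=1/G+16BD$. The {\em escape time} of the instance is
\[
\tau=\sup\big\{1/\rho(Q,s):\ 0\preceq Q\preceq16B^2I,\ 0<s\le s_0\big\}.
\]
\end{definition}

We will show that the price of safety is $G\tau$, up to a factor $\widetilde O(d^2)$. Note that $\tau\ge1$ and $s_0\ge1/2$.

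\begin{lemma}
\label{lem:rho}
For all $0\preceq Q\preceq16B^2I$ and $s>0$, we have $\rho(Q,s)\ge\min\{1,\eps_l/s\}$ and $1/\rho(Q,s)\le\tau+4s/G$.
\end{lemma}
\begin{proof}
The score of the baseline gives the first bound. For the second, we may assume $s>s_0$. Then $2\norm{x_a}_Q\le16BD\le s$, so the optimal action $a^*$ is affordable. Put $p=\norm{\phi_{a^*}}_Q$ and $q=\norm{\phi_b}_Q$. For $\theta\in\Theta_Q$, the average of the scores of $a^*$ and $b$ is at least
\[
\frac12\Big(\frac{g^*-p-q}s+p^2+q^2\Big)\ge\frac{g^*}{2s}-\frac1{4s^2}.
\]
The right side is at most $(g^*)^2/4\le1$, so it is a lower bound on $h_\theta(X)$. Taking expectations and using $s\ge1/G$ gives $\rho(Q,s)\ge G/(4s)$.
\end{proof}

\section{A Hedged Linear Bandit Algorithm}
\label{sec:alg}

HLUCB (Algorithm~\ref{alg}) keeps a lower bound $w$ on its budget. It runs {\em hedging epochs} until $w$ covers the entire regret of LUCB, and then it switches to LUCB. For $\delta\in(0,1)$, its constants are
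\[
\ell=4d\log\frac{10T(1+BD)}\delta,\qquad L=144\ell,\qquad\bar R=12\ell(\sqrt T+BD).
\]
Our bounds involve $\Lambda=L^2\log(2\bar R/\eps_l)=\widetilde O(d^2)$.

\subsection{Construction of Confidence Sets}

Let $\lambda=L/(16B^2)$, $V_t=\lambda I+\sum_{i\le t}\phi_{a_i}\phi_{a_i}^\top$, and $\widehat\theta_t=V_t^{-1}\sum_{i\le t}(y_i-m_{a_i})\phi_{a_i}$. We use
\[
Q_t=LV_t^{-1}\preceq16B^2I,\qquad
\CC_t=\big\{\widehat\theta_t+\tfrac12Q_t^{1/2}\xi:\norm\xi\le1\big\}.
\]
For $t\le T$, we have
\begin{equation}
\label{eq:det}
\log(\det V_t/\lambda^d)\le d\log(1+TB^2D^2)\le\ell/2 .
\end{equation}
By Theorem~2 of~\cite{aps}, with probability at least $1-\delta/4$, for all $t$,
\[
\norm{\widehat\theta_t-\theta^*}_{V_t}\le\sqrt{2\log(4/\delta)+\log(\det V_t/\lambda^d)}+\sqrt\lambda B .
\]
For $t\le T$, the right side is at most $\sqrt\ell+\sqrt L/4\le\sqrt L/2$. Hence the event $\mathcal E=\{\theta^*\in\CC_t\ \forall t\le T\}$ has probability at least $1-\delta/4$.

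\subsection{Hedging Epochs}

An epoch has a length $n$ and a stake $s=w/L^2$. It freezes $\widehat\theta$ and $Q$ at their current values. In any context, each action with $g_a(\widehat\theta)\ge\frac32\norm{x_a}_Q-s$ gives an {\em option} $(a,v,u)$, where
\[
(v,u)=\Big(\frac{g_a(\widehat\theta)}s,\ \frac{Q^{1/2}x_a}{2s}\Big)\ \text{ if }g_a(\widehat\theta)\le2s,
\qquad
(v,u)=(1,0)\ \text{ if }g_a(\widehat\theta)\ge2s .
\]
At equality we include both options, so the set of options is compact. Here $v$ is the estimated gain and $u$ is the exposure to estimation error, both in units of $s$. The {\em information} of the option is $\iota=\min\{2,\norm{\phi_a}_Q^2\}$. Let $f=v+\iota$, and let $M_X(\xi)$ be the maximum of $f+\ip\xi u$ over the options in context $X$.

\begin{lemma}
\label{lem:opt}
Let $\norm\xi\le1$ and $\theta=\widehat\theta+\frac12Q^{1/2}\xi$. Every option satisfies $\norm u\le1$ and
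\[
-1\le v+\ip\xi u\le g_a(\theta)/s .
\]
Moreover, $0\le M_X(\xi)\le5$. If $\theta^*$ lies in the frozen confidence set, then $\E M_X(\xi)\ge\rho(Q,s)$.
\end{lemma}
\begin{proof}
An option of the first type has $3\norm u-1\le v\le2$ and $v+\ip\xi u=g_a(\theta)/s$. An option of the second type has $g_a(\theta)\ge g_a(\widehat\theta)-(g_a(\widehat\theta)+s)/3\ge s$. The baseline gives an option with $u=0$ and $f\ge0$. These facts prove all but the last claim.

If $\theta^*$ is in the confidence set, then $\theta\in\Theta_Q$ and $g_a(\widehat\theta)\ge g_a(\theta^*)-\frac12\norm{x_a}_Q$. So every affordable action gives an option. For this option, $f+\ip\xi u$ is at least $1$ if it has the second type or if $\iota=2$, and otherwise it equals the score of $a$. Hence $M_X(\xi)\ge h_\theta(X)$.
\end{proof}

The epoch first plays the baseline for $n$ rounds and records their contexts $X'_1,\dots,X'_n$. For a distribution $p$ over the options in a context $X$, consider
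\begin{equation}
\label{eq:H}
H_X(\xi)=\max_p\Big\{\E_pf+\ip\xi{\E_pu}-\frac{\norm{\E_pu}^2}{2n}\Big\}.
\end{equation}
Let $p_X(\xi)$ be a measurably chosen maximizer, and let $\bar u_X(\xi)$ be its mean exposure. The function $H_X$ is the conjugate of a $(1/n)$-strongly convex function. It is therefore convex and differentiable, with $n$-Lipschitz gradient $\bar u_X$. The epoch computes
\begin{equation}
\label{eq:xi}
\widehat\xi\in\arg\min_{\norm\xi\le1}\sum_{i\le n}H_{X_i'}(\xi),\qquad
\widehat u=\frac1n\sum_{i\le n}\bar u_{X'_i}(\widehat\xi).
\end{equation}
Both~\eqref{eq:H} and~\eqref{eq:xi} are convex programs. First-order optimality gives
\begin{equation}
\label{eq:kkt}
\ip{\widehat\xi}{\widehat u}=-\norm{\widehat u}.
\end{equation}

The epoch then trades for at most $n$ rounds, drawing options from $p_X(\widehat\xi)$. If it played all of them, their total exposure could fluctuate by $\sqrt n$, which the budget cannot cover. So it rejects some options, with a bias against those that would increase the current imbalance $\psi$. It tracks the {\em certified profit} and the total information
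\[
P=\sum v-\Big\lVert\sum u\Big\rVert,\qquad J=\sum\iota,
\]
where the sums run over the options accepted so far in the epoch. A completed epoch is {\em profitable} if it ends with $P\ge L$, {\em informative} if it ends with $P<L\le J$, and {\em idle} otherwise.

\begin{algorithm}[tb]
\caption{HLUCB (halted after round $T$)}
\label{alg}
\begin{algorithmic}
\STATE {\bfseries Input:} $T,\delta,B,D,\eps_l$
\STATE {\bfseries Initialize:} play the baseline once, and set $w\leftarrow\eps_l$, $n\leftarrow1$
\WHILE{$w<\bar R$}
\STATE Freeze $\widehat\theta$ and $Q$, and set $s\leftarrow w/L^2$, $\psi\leftarrow0$, $P\leftarrow0$, $J\leftarrow0$
\STATE Play the baseline for $n$ rounds, and compute $\widehat\xi,\widehat u$ by~\eqref{eq:xi}
\FOR{at most $n$ rounds, while $-4L\le P<L$ and $J<L$}
\STATE Observe $X$ and draw an option $(a,v,u)\sim p_X(\widehat\xi)$
\STATE Accept it with probability $\frac12-\frac1{8L}\ip\psi{u-\widehat u}$, clipped to $[\frac14,\frac34]$
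\STATE If accepted, play $a$, set $\psi\leftarrow\psi+u-\widehat u$, and update $P,J$; otherwise play $b$
\ENDFOR
\STATE Multiply $w$ by $1+1/L$ if the epoch was profitable, and by $1-5/L$ if not
\STATE If the epoch was idle, set $n\leftarrow2n$
\ENDWHILE
\STATE In each remaining round $t$, play $a_t\in\arg\max_{a\in\AA_t}\max_{\theta\in\CC_{t-1}}r_a(\theta)$
\end{algorithmic}
\end{algorithm}

\subsection{Regret Analysis of HLUCB}

Let $N_T\le T$ be the number of rounds played before the switch to LUCB. We first establish safety and reduce the regret to $N_T$.

\begin{proposition}
\label{prop:dec}
On the event $\mathcal E$, constraint~\eqref{eq:con} holds and $R_T\le\bar R+\sum_{t\le N_T}g_t^*$.
\end{proposition}
\begin{proof}
Baseline rounds increase the budget. By Lemma~\ref{lem:opt}, the options accepted in an epoch add at least $sP$ to it, and $P$ falls by at most $1$ per round. The stopping rule thus keeps $P\ge-5L$. Since $sL=w/L$, induction shows that each epoch starts with a budget of at least $w$ and never takes it below $(1-5/L)w$. In particular, LUCB starts with a budget of at least $\bar R$.

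Let $\omega_t=\norm{\phi_{a_t}}_{V_{t-1}^{-1}}$. By optimism, the regret of an LUCB round is at most $\norm{\phi_{a_t}}_{Q_{t-1}}=\sqrt L\,\omega_t\le4BD$. Since $\det V_t=(1+\omega_t^2)\det V_{t-1}$, inequality~\eqref{eq:det} gives $\sum_t\min\{1,\omega_t^2\}\le\ell$. Separating the rounds with $\omega_t\le1$ from the others, we bound the total regret of LUCB by $\sqrt{LT\ell}+4BD\ell\le\bar R$. Both claims now follow from~\eqref{eq:id}.
\end{proof}

This proof uses neither the i.i.d.\ assumption nor the range of the rewards, so HLUCB is safe on the whole ball of radius $B$.

The next lemma is the core of the upper bound. It says that an epoch attains a constant fraction of the rate $\rho$, with an error of order $L$ however long the epoch is. The reason is that thinning pulls $\psi$ toward zero in each direction at a speed proportional to the variance in that direction. The proof is in Appendix~\ref{app:hedge}.

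\begin{lemma}
\label{lem:hedge}
Condition on the past at the start of an epoch with $n\le T$ whose confidence set contains $\theta^*$. Let $P_j,J_j$ be the values of $P,J$ after $j$ trading rounds, with the stopping rule and the horizon ignored. With probability at least $1-\delta/(2T)$,
\[
P_j+J_j\ge j\rho(Q,s)/8-3L\qquad\text{for all }j\le n .
\]
\end{lemma}

\begin{theorem}
\label{thm:N}
With probability at least $1-3\delta/4$, the event $\mathcal E$ holds and $N_T\le C(\Lambda\tau+\bar R/G)$.
\end{theorem}
\begin{proof}
There are at most $T$ epochs. With the stated probability, $\mathcal E$ holds and so does the conclusion of Lemma~\ref{lem:hedge} for every completed epoch. Number the epochs that are started as $1,\dots,K$, with initial values $w_k,s_k,n_k$.

{\em Number of epochs.} The accepted actions of an informative epoch have $\sum\norm{\phi_a}^2_{V^{-1}}\ge1$, where $V$ is the design matrix at its start. Since $\det(I+A)\ge1+\operatorname{tr}A$ for $A\succeq0$, such an epoch at least doubles $\det V$. By~\eqref{eq:det}, this happens at most $\ell$ times. There are at most $\log_2(2T)\le\ell$ idle epochs. Together, these two kinds of epochs multiply $w$ by at least $(1-5/L)^{2\ell}\ge1/2$. It follows that $s_{k'}\le2s_k$ for $k'<k$, and that
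\[
w_k(1+1/L)^{j_k}\le2w_K<2\bar R,
\]
where $j_k$ counts the profitable epochs among $k,\dots,K-1$. Taking $k=1$ gives $K\le j_1+2\ell+1\le3L\log(2\bar R/\eps_l)$. Summing over the profitable epochs before $K$ and over the remaining epochs separately gives
\[
\sum_kw_k\le2\bar R\sum_{j\ge1}(1+1/L)^{-j}+(2\ell+1)\bar R\le3L\bar R .
\]
Hence $\sum_ks_k\le3\bar R/L$.

{\em Length of epochs.} An epoch with $n\ge40L/\rho(Q,s)$ cannot be idle. Indeed, by Lemma~\ref{lem:hedge}, if it stops with $P<-4L$ then $J>L$, and if it trades for all $n$ rounds then $P+J\ge2L$. Each $n_k$ is either $1$ or twice the length of an earlier idle epoch. Lemma~\ref{lem:rho} and $s_{k'}\le2s_k$ therefore give $n_k\le80L(\tau+8s_k/G)$. We conclude that
\[
N_T\le1+2\sum_kn_k\le1+480\Lambda\tau+3840\bar R/G .\qedhere
\]
\end{proof}

By inequality~\eqref{eq:mult} in Appendix~\ref{app:hedge}, with probability at least $1-e^{-\ell}\ge1-\delta/4$ we have $\sum_{i\le t}g_i^*\le2Gt+2\ell$ for all $t$. Combining this with Proposition~\ref{prop:dec} and Theorem~\ref{thm:N} proves the regret bound.

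\begin{theorem}
\label{thm:up}
With probability at least $1-\delta$, HLUCB satisfies constraint~\eqref{eq:con} and
\[
R_T(\mathrm{HLUCB})\le C\big(\bar R+G\min\{T,\Lambda\tau\}\big).
\]
\end{theorem}

\paragraph{Remark 2.} Lemma~\ref{lem:rho} gives $G\tau\le(2+64BD)/\eps_l$. So the regret is always $\widetilde O(d\sqrt T+d^2/(\alpha r_l))$, with no lower bound required on the gaps of the baseline. The algorithm does not need to know $G$ or $\tau$.

\section{Instance Optimality}
\label{sec:opt}

We now show that the escape time binds every reference algorithm. Throughout this section the noise is standard Gaussian. We need a change of measure, proved in Appendix~\ref{app:com}.

\begin{lemma}
\label{lem:com}
Suppose that an algorithm, which may see all contexts in advance, has $\P_\theta[\exists t\le T:W_t(\theta)<0]\le\delta'\le1/100$. Let $K_t(\theta)=\sum_{i\le t}\ip{\theta-\theta^*}{\phi_{a_i}}^2$. Then
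\[
\P_{\theta^*}\big[\exists t\le T:\ W_t(\theta)<0\text{ and }K_{t-1}(\theta)\le1/100\big]\le0.21\sqrt{\delta'} .
\]
\end{lemma}

\begin{theorem}
\label{thm:low}
On every instance, every reference algorithm $\mathsf A$ has
\[
\E R_T(\mathsf A)\ge c\,G\min\{T,\tau\}-6s_0 .
\]
\end{theorem}
\begin{proof}
Fix $Q$ and $s\le s_0$, and let $\theta$ attain $\rho=\rho(Q,s)$ in~\eqref{eq:rho}. Put $\kappa=10^{-6}$ and $t_0=\min\{T,\lfloor\kappa/(8\rho)\rfloor\}$. Since $h_\theta\ge0$, Markov's inequality shows that the event
\[
F=\Big\{\sum_{t\le t_0}h_\theta(X_t)<\kappa\Big\}
\]
has probability at least $7/8$. Let $\nu$ be the first round with $W_\nu(\theta^*)<2\norm{z_\nu}_Q$, or $\infty$ if there is none.

{\em Step 1: there is no progress before round $\nu$.} We claim that on $F$, for every $t\le t_0$ with $t<\nu$,
\begin{equation}
\label{eq:trap}
W_t(\theta^*)\le2\kappa s\qquad\text{and}\qquad\sum_{i\le t}\norm{\phi_{a_i}}_Q^2\le\kappa .
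\end{equation}
We prove this by induction, together with the claim that $a_1,\dots,a_t$ are affordable. The case $t=0$ is trivial. For $1\le t<\nu$,
\[
g_{a_t}(\theta^*)-2\norm{x_{a_t}}_Q\ge\big(W_t(\theta^*)-2\norm{z_t}_Q\big)-\big(W_{t-1}(\theta^*)+2\norm{z_{t-1}}_Q\big)\ge-2W_{t-1}(\theta^*)\ge-s,
\]
so $a_t$ is affordable. On $F$ the truncation in~\eqref{eq:rho} is inactive, and summing the scores gives
\[
W_t(\theta)/s+\sum_{i\le t}\norm{\phi_{a_i}}_Q^2\le\sum_{i\le t}h_\theta(X_i)<\kappa .
\]
Since $W_t(\theta)\ge W_t(\theta^*)-\norm{z_t}_Q\ge W_t(\theta^*)/2\ge0$, this proves~\eqref{eq:trap}.

{\em Step 2: an early $\nu$ would be unsafe.} Let $\theta_\xi=\theta^*+4Q^{1/2}\xi$, where $\xi$ is random and independent of everything else. For the first pair in Definition~\ref{def:ref}, take $\xi$ uniform on $\{\pm1\}^d$. For the second, take it uniform on a $\frac12$-net of the unit sphere with at most $5^d$ points. In both cases $\norm{\theta_\xi}\le B'$.

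Fix an outcome in $F\cap\{\nu\le t_0\}$, and let $q=Q^{1/2}z_\nu$. Whenever $\ip\xi q\le-\norm q/2$, we have $W_\nu(\theta_\xi)<2\norm q+4\ip\xi q\le0$. In the first case, $\E\ip\xi q^4\le3\norm q^4$, so the Paley--Zygmund inequality and symmetry show that this happens with probability at least $3/32$. By~\eqref{eq:trap}, $\E_\xi K_{\nu-1}(\theta_\xi)\le16\kappa$. The outcome therefore lies in the event of Lemma~\ref{lem:com} for a fraction at least $3/32-1600\kappa\ge0.09$ of the $\theta_\xi$. In the second case, $K_{\nu-1}(\theta_\xi)\le16\kappa$ for every $\xi$, and some net point has $\ip\xi q\le-\norm q/2$. The fraction is then at least $5^{-d}$. Averaging Lemma~\ref{lem:com} over $\xi$ gives
\[
\P_{\theta^*}[F,\ \nu\le t_0]\le\max\{0.021/0.09,\ 0.21\cdot2^{-d}\}<1/4 .
\]

{\em Step 3: regret.} By the first two steps, $W_{t_0}(\theta^*)\le s_0$ with probability at least $5/8$. By~\eqref{eq:mult}, $\sum_{t\le t_0}g_t^*\ge Gt_0/2-4$ with probability at least $1-e^{-2}$. Regret is nonnegative and nondecreasing, so~\eqref{eq:id} yields
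\[
\E R_T(\mathsf A)\ge0.48\,(Gt_0/2-4-s_0)\ge c\,G\min\{T,1/\rho\}-6s_0 .
\]
Taking the supremum over $Q$ and $s$ completes the proof.
\end{proof}

The two bounds combine into our main result.

\begin{theorem}
\label{thm:main}
On every instance, with probability at least $1-\delta$, HLUCB satisfies constraint~\eqref{eq:con} and
\[
R_T(\mathrm{HLUCB})\le C\sqrt{\Lambda T}+C\Lambda\Big(BD+\inf_{\mathsf A}\E R_T(\mathsf A)\Big),
\]
where $\Lambda=\widetilde O(d^2)$ and the infimum is over all reference algorithms.
\end{theorem}
\begin{proof}
By Theorem~\ref{thm:low},
\[
G\min\{T,\Lambda\tau\}\le\min\big\{GT,\ \Lambda G\min\{T,\tau\}\big\}\le C\Lambda\big(\E R_T(\mathsf A)+BD\big)+\min\{GT,\ C\Lambda/G\}.
\]
The last term is at most $\sqrt{C\Lambda T}$, and $\bar R\le\sqrt{\Lambda T}+\Lambda BD$. Now apply Theorem~\ref{thm:up}.
\end{proof}

The next two propositions, proved in Appendix~\ref{app:sharp}, show that the factor $d^2$ and the i.i.d.\ assumption are necessary. In both, $B=D=1$ and the allowance is a constant $\eps$.

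\begin{proposition}
\label{prop:d2}
For every $d$ and all sufficiently small $\eps$, there are a horizon $T\le d^2\eps^{-3/2}$ and a family of instances with the following properties. Each instance has a reference algorithm with expected regret at most $C/\eps$. Any one algorithm that is safe with probability $0.99$ on all of them has expected regret at least $cd^2/\eps$ on one of them.
\end{proposition}

In this family $\sqrt{\Lambda T}=o(1/\eps)$, so the first term of Theorem~\ref{thm:main} cannot absorb the difference.

\begin{proposition}
\label{prop:iid}
Let $d=1$, $\theta^*=1/4$, and $\eps=T^{-3}$, with $T$ large. Consider any algorithm that does not see future contexts and is safe with probability $0.99$ for every $|\theta|\le1$ and every context sequence. On some fixed sequence its expected regret is at least $T/5$, while a reference algorithm for that sequence has expected regret $O(\log^3T)$.
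\end{proposition}

\section{Vanishing Tolerance}
\label{sec:small}

We now fix the action sets, the baseline and $\theta^*$, and let $\alpha\to0$ with $\alpha r_l\le\eps\le\alpha$. Let $\Delta_X(\theta)=\max_ar_a(\theta)-r_b(\theta)$, and assume that the baseline is not optimal, so that $G\ge\E\Delta_X(\theta^*)>0$. Define
\[
\gamma=\min_{\norm{\theta-\theta^*}\le4B}\E\big[\Delta_X(\theta)+\ip{\theta-\theta^*}{\phi_b}^2\big].
\]
Thus $\gamma=0$ exactly when some parameter in this ball reproduces the rewards of the baseline and makes the baseline optimal. Borrowing a term from game theory~\cite{fudenberg}, we then call the baseline {\em self-confirming}.

\begin{theorem}
\label{thm:dich}
Suppose that the action sets are convex.
\begin{enumerate}
\item If $\gamma>0$, then $G\tau\le4(1+24BD)^2/\gamma$ for every $\alpha$.
\item If $\gamma=0$, then $\alpha^{-2/3}/5\le\tau\le2s_0/(\alpha r_l)$.
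\end{enumerate}
\end{theorem}
\begin{proof}
For the first part, let $k=1+24BD$, and fix $Q$, $s$ and $\theta\in\Theta_Q$. Let $a$ be the action that lies a fraction $\min\{1,s/k\}$ of the way from $b$ to an optimal action for $\theta$. Then $3\norm{x_a}_Q\le s$ and $g_a(\theta^*)\ge g_a(\theta)-\norm{x_a}_Q\ge-\norm{x_a}_Q$, so $a$ is affordable. Its score is at least $\Delta_X(\theta)/\max\{s,k\}$. The score of $b$ is at least $\ip{\theta-\theta^*}{\phi_b}^2/k^2$. Both lower bounds are at most $1$, so averaging them gives $\rho(Q,s)\ge\gamma/(2\max\{s,k^2\})$. The claim follows from $G\max\{s_0,k^2\}\le2k^2$.

For the second part, let $\theta$ attain $\gamma=0$ and take $Q=(\theta-\theta^*)(\theta-\theta^*)^\top$, so that $\theta\in\Theta_Q$. Almost surely, $\norm{\phi_b}_Q=0$ and $g_a(\theta)\le\alpha$ for all $a$. An affordable action has $2\norm{x_a}_Q-s\le g_a(\theta^*)\le\alpha+\norm{x_a}_Q$, and hence $\norm{\phi_a}_Q=\norm{x_a}_Q\le s+\alpha$. With $s=\alpha^{1/3}/2\le s_0$ we obtain
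\[
\rho(Q,s)\le\alpha/s+(s+\alpha)^2\le5\alpha^{2/3}.
\]
The upper bound on $\tau$ follows from Lemma~\ref{lem:rho}.
\end{proof}

\paragraph{Remark 3.} When $\gamma>0$, we may take $\alpha=T^{-10}$. With high probability, HLUCB then never trails the baseline by more than $T^{-9}$ in total, and its regret is still $\widetilde O(d\sqrt T+d^2/\gamma)$. By contrast, the initial confidence set of CLUCB contains $0$, so on every instance it follows the baseline until round $r_l/\alpha$. For this $\alpha$ its regret is linear in $T$.

\medskip
Three examples exhibit the three rates. In each, $d=B=D=1$, $\theta^*=1/4$, the baseline is $(\frac12,0)$, and $\eps=\alpha/2$. In particular, $s_0\le20$.

{\em One-sided deviations.} Let the actions be $(\frac12,\phi)$ with $\phi\in[0,1]$. For $Q=1$, $s=1/2$ and $\theta=-3/4$, every score equals $\alpha-\frac32\phi+\phi^2\le\alpha$. Hence $\tau=\Theta(1/\alpha)$.

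{\em Two-sided deviations.} Now allow $\phi\in[-1,1]$. The parameter $\theta=0$ shows that $\gamma=0$. Given $\theta\in\Theta_Q$, the action with $|\phi|=\min\{1,s/12\}$ and $\theta\phi\ge0$ is affordable, as in the proof above. If $Q\le1/64$, then $\theta\ge1/8$ and its score is at least $1/160$. Otherwise its score is at least $\phi^2/64\ge cs^2$. Together with $\rho\ge\min\{1,\alpha/(2s)\}$, this gives $\tau=\Theta(\alpha^{-2/3})$.

{\em Offsetting contexts.} Let the action set be the segment from the baseline to $(\frac58,1)$ or to $(\frac58,-1)$, each with probability $1/2$. Every deviation from the baseline is harmful for some $|\theta|\le1$. Nevertheless, $\E\Delta_X(\theta)\ge1/8$ for all $\theta$, because the two kinds of deviation together have a known positive gain. Hence $\tau=\Theta(1)$.

\section{Conclusion}

For linear bandits with i.i.d.\ contexts, the price of safety on each instance is governed by one quantity, the escape time. HLUCB matches it within a factor $\widetilde O(d^2)$, which no single algorithm can improve beyond logarithms, and it thereby competes with safe algorithms that know both the instance and the future. The worst-case price $1/\alpha$ turns out to depend on the baseline. With convex action sets, a polynomial price arises only for self-confirming baselines.

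Some limitations remain. We do not know whether the ball in Definition~\ref{def:ref} can be shrunk to radius $B$. Our constants are large, and we have not evaluated the algorithm empirically.

\appendix

\section{Proof of Lemma~\ref{lem:hedge}}
\label{app:hedge}

We use two standard inequalities. First, let $Y_i\in[0,\beta]$ be adapted, with conditional means $\mu_i$. Each of the bounds
\begin{equation}
\label{eq:mult}
\frac12\sum_{i\le j}\mu_i-\beta x\ \le\ \sum_{i\le j}Y_i\ \le\ 2\sum_{i\le j}\mu_i+\beta x
\end{equation}
holds for all $j$ with probability at least $1-e^{-x}$. This follows from Ville's inequality, since $e^{-y}\le1-y/2$ and $e^y\le1+2y$ on $[0,1]$. Second, by Freedman's inequality, a martingale with increments bounded by $\beta$ and predictable variation at most $\sigma^2$ exceeds $\sqrt{2\sigma^2x}+2\beta x/3$ with probability at most $e^{-x}$.

Given the recorded contexts, let $u$ be the exposure of an option drawn from $p_X(\widehat\xi)$ in a fresh context $X$. Define
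\[
\mu=\E[u-\widehat u],\qquad\Sigma=\E\big[(u-\widehat u)(u-\widehat u)^\top\big]\preceq4I .
\]

{\em Step 1: the sampling error is small relative to $\Sigma$.} For $\norm\xi\le1$ and a unit vector $q$, let $Y(X)=\ip q{\bar u_X(\xi)}\in[-1,1]$. Restrict $\xi$ to an $n^{-2}$-net of the ball and $q$ to an $n^{-1}$-net of the sphere. This leaves at most $(9n^3)^d$ pairs. Except with probability $2(9n^3)^de^{-\ell}$, all of them satisfy
\[
\Big|\frac1n\sum_{i\le n}Y(X_i')-\E Y\Big|\le\sqrt{\frac{2\ell\operatorname{Var}Y}n}+\frac{4\ell}{3n}.
\]
Since $\bar u_X$ is $n$-Lipschitz, rounding an arbitrary pair to the nets changes $Y$ by at most $2/n$ pointwise. As $\ell\ge9$, the same bound then holds for all pairs with $3\ell/n$ in place of $4\ell/(3n)$. At $\xi=\widehat\xi$, Jensen's inequality gives $\operatorname{Var}Y\le q^\top\Sigma q$. By homogeneity,
\begin{equation}
\label{eq:bias}
|\ip q\mu|\le\sqrt{2\ell\,q^\top\Sigma q/n}+3\ell\norm q/n\qquad\text{for all }q\in\R^d .
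\end{equation}
From now on we condition on recorded contexts for which this holds.

{\em Step 2: the imbalance stays below $L$.} Let $\psi_j$ be the imbalance after $j$ trading rounds, and let $\zeta_j$ be $\psi_j-\psi_{j-1}$ minus its conditional mean given the past. Then $\norm{\zeta_j}\le4$, and the conditional covariance of $\zeta_j$ is at most $\Sigma$. If $\norm{\psi_{j-1}}\le L$, the acceptance probability is not clipped, and so
\begin{equation}
\label{eq:rec}
\psi_j=\Gamma\psi_{j-1}+\mu/2+\zeta_j,\qquad\text{where }\Gamma=I-\Sigma/(8L).
\end{equation}
Note that $0\preceq\Gamma\preceq I$. The matrix $S_j=\sum_{i=0}^{j-1}\Gamma^i$ commutes with $\Sigma$, and it satisfies $S_j\preceq nI$ and $S_j\Sigma=8L(I-\Gamma^j)\preceq8LI$. Applying~\eqref{eq:bias} to $S_jq$ for unit vectors $q$ gives
\[
\norm{S_j\mu}\le\sqrt{16L\ell}+3\ell=51\ell .
\]
For fixed $j$ and a unit vector $q$, the sum $\sum_{i\le j}\ip q{\Gamma^{j-i}\zeta_i}$ consists of martingale differences with total predictable variation at most $q^\top S_j\Sigma q\le8L$. By Freedman's inequality, it is at most $\sqrt{16L\ell}+8\ell/3\le51\ell$ except with probability $e^{-\ell}$. Take a union bound over $j\le n$ and a $\frac12$-net of the sphere. Except with probability $n5^de^{-\ell}$,
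\[
\Big\lVert\sum_{i\le j}\Gamma^{j-i}\zeta_i\Big\rVert\le102\ell\qquad\text{for all }j\le n .
\]
On this event, if $\norm{\psi_i}\le L$ for all $i<j$, then unrolling~\eqref{eq:rec} gives $\norm{\psi_j}\le51\ell/2+102\ell<L$. By induction, $\norm{\psi_j}\le L$ for all $j\le n$.

{\em Step 3: the accepted options have large value.} Write the value $f+\ip{\widehat\xi}u$ of the $i$-th drawn option as $M_i-Y_i$, where $M_i\in[0,5]$ is $M_X(\widehat\xi)$ in that round's context and $Y_i\in[0,6]$. By~\eqref{eq:H}, $Y_i$ has conditional mean at most $1/(2n)$. Let $\chi_i$ indicate acceptance. Every option is accepted with probability at least $1/4$, so by Lemma~\ref{lem:opt}, $\chi_iM_i$ has conditional mean at least $\rho(Q,s)/4$. By~\eqref{eq:mult}, except with probability $2e^{-\ell}$, for all $j\le n$,
\begin{equation}
\label{eq:val}
\sum_{i\le j}\chi_i(M_i-Y_i)\ge j\rho(Q,s)/8-5\ell-(1+6\ell)\ge j\rho(Q,s)/8-L .
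\end{equation}

{\em Step 4: conclusion.} If $k$ options have been accepted after $j$ rounds, their total exposure is $U=k\widehat u+\psi_j$. By~\eqref{eq:kkt}, $\norm U+\ip{\widehat\xi}U\le2\norm{\psi_j}\le2L$. Together with~\eqref{eq:val}, this gives
\[
P_j+J_j=\sum_{i\le j}\chi_i(M_i-Y_i)-\ip{\widehat\xi}U-\norm U\ge j\rho(Q,s)/8-3L .
\]
The failure probabilities add up to at most $4(9T^3)^de^{-\ell}\le\delta/(2T)$. \qed

\section{Proof of Lemma~\ref{lem:com}}
\label{app:com}

Let $E$ be the event in the lemma, and let $\beta_i=\ip{\theta-\theta^*}{\phi_{a_i}}\mathbf 1\{K_i(\theta)\le1/100\}$. Then $\sum_i\beta_i^2\le1/100$. Let $\P'$ be the law under which the $i$-th reward has mean $r_{a_i}(\theta^*)+\beta_i$. This law agrees with $\P_\theta$ up to and including the choice of the first action that makes $K_i(\theta)$ exceed $1/100$. That part of the history determines $E$, so $\P'[E]=\P_\theta[E]\le\delta'$.

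The likelihood ratio is $Z=d\P_{\theta^*}/d\P'=\exp\big(-\sum_i(\beta_i\eta_i'+\beta_i^2/2)\big)$, where the $\eta_i'$ are standard Gaussian under $\P'$. Thus $Z^2$ is a mean-one exponential martingale times $\exp(\sum_i\beta_i^2)$, and $\E'Z^2\le e^{1/100}$. By the Cauchy--Schwarz inequality,
\[
\P_{\theta^*}[E]=\P'[E]+\E'[(Z-1)\mathbf 1_E]\le\delta'+\sqrt{(e^{1/100}-1)\delta'}\le0.21\sqrt{\delta'} .
\]
\qed

\section{Proofs of Propositions~\ref{prop:d2} and~\ref{prop:iid}}
\label{app:sharp}

In both constructions the baseline is $(\frac12,0)$, and the reference algorithms use the following {\em verification rule}. Suppose that a fixed action is always available, that it beats the baseline by $\Delta>0$ under $\theta^*$, and that it loses at most $\beta$ whenever $\norm\theta\le17\sqrt d$. Suppose also that the initial budget is at least $w_0\ge0$ for all these $\theta$. Let $S$ be the sum of $y_i-\frac12$ over the $m$ previous plays of this action. In its $t$-th round, the rule plays the action if
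\[
w_0+\eps t+S-m\Delta/2-5/\Delta\ge\beta,
\]
and it plays the baseline otherwise.

A standard Gaussian random walk ever exceeds $m\Delta/2+y$ with probability at most $e^{-\Delta y}$. Taking $y=5/\Delta$ shows that the rule is safe with probability at least $1-e^{-5}>0.99$ for each of these $\theta$. Under $\theta^*$, the same bound shows that $Y=\sup_m(m\Delta/2-S)$ satisfies $\P[Y>y]\le e^{-\Delta y}$. The rule plays the baseline only when
\begin{equation}
\label{eq:ver}
w_0+\eps t<\beta+5/\Delta+Y .
\end{equation}

\begin{proof}[Proof of Proposition~\ref{prop:d2}]
The lower bound follows the budget argument of~\cite{wu,yang}. The other actions are $(\frac12-\frac34\sqrt\eps,\ \sigma/\sqrt d)$ for $\sigma\in\{\pm1\}^d$, and the parameters are $\theta^*=\sqrt{\eps/d}\,\omega$ for $\omega\in\{\pm1\}^d$. Action $\sigma$ beats the baseline by $\sqrt\eps\,(\ip\sigma\omega/d-\frac34)$. Apply the verification rule to $\sigma=\omega$, with $\Delta=\sqrt\eps/4$, $\beta=18\sqrt d$ and $w_0=0$. By~\eqref{eq:ver}, its expected regret is at most $(6+\beta\Delta)/\eps\le11/\eps$ when $\eps\le1/d$.

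Let $N=\lfloor d^2/(100\eps)\rfloor$ and $T=\lfloor N/(8\sqrt\eps)\rfloor$, and draw $\omega$ uniformly. Let $\sigma_1,\dots,\sigma_N$ be the first $N$ non-baseline actions of a safe algorithm, completed by a fixed action if there are fewer. Flipping one coordinate of $\omega$ changes each mean reward by at most $2\sqrt\eps/d$. The two laws of $(\sigma_i)_{i\le N}$ thus have KL divergence at most $2N\eps/d^2\le1/50$, and total variation distance at most $1/10$. Hence $Z=\sum_i\ip{\sigma_i}\omega/(Nd)\ge-1$ has mean at most $1/10$, and $\P[Z<1/2]\ge1-1.1/1.5>0.26$.

If $Z<1/2$ and all $N$ plays occur by round $T$, the budget falls below $\eps T-N\sqrt\eps/4<0$. So with probability at least $1/4$ there are fewer than $N$ such plays. The expected regret, averaged over $\omega$, is therefore at least $(T-N)\sqrt\eps/16\ge cd^2/\eps$ for small $\eps$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:iid}]
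Let $k=\lceil\log^3T\rceil$. Let $p_1=0,p_2,\dots,p_k$ be a symmetric random walk with steps $\pm1/(40\sqrt k)$, frozen once $|p_t|\ge1/8$, and put $p_t=p_k$ for $t>k$. Then $|p_t|\le1/4$. By Kolmogorov's inequality, the walk is frozen with probability at most $0.04$. In round $t\le k$ the actions are $(\frac12-p_t\phi,\phi)$ with $\phi\in[-1,1]$. Afterwards they are the baseline and $(\frac12,1)$. Let $w_t=W_{t-1}(p_t)$. If $t\le k$, or if the baseline is played in round $t$, then
\begin{equation}
\label{eq:cash}
W_t(\theta)=w_t+\eps+(\theta-p_t)z_t,\qquad w_{t+1}=w_t+\eps+(p_{t+1}-p_t)z_t .
\end{equation}

Fix a sequence that is never frozen. The reference algorithm keeps
\[
z_t=\operatorname{sign}(p_{t+1}-p_t)\min\{w_t/18,\ 1/2\}\quad\text{for }t<k,\qquad z_k=0 .
\]
By~\eqref{eq:cash}, this is safe for all $|\theta|\le17$. Starting from $w_2=\eps$, the value $w_t$ grows by a factor $1+c/\sqrt k$ per round until it reaches $9$, which takes $O(\sqrt k\log T)=o(k)$ rounds. It then grows by $c/\sqrt k$ per round, so $w_k\ge c\sqrt k$. From round $k+1$ on, the algorithm runs the verification rule with $w_0=w_k$, $\Delta=1/4$ and $\beta=17$. By~\eqref{eq:ver}, with probability at least $1-1/T$ it never plays the baseline again. Its expected regret is at most $k+1$.

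Now run the given algorithm on the random sequence. Let $\sigma$ be the first round with $|z_\sigma|>\sqrt\eps$, and let $\nu$ be the first round with $\min\{W_\nu(1),W_\nu(-1)\}<0$. In rounds $k<t<\sigma$ only the baseline is played, so $K_{t-1}(\pm1)\le7k\eps\le1/100$ for $t\le\sigma$. Lemma~\ref{lem:com} gives $\P[\nu\le\min\{\sigma,T\}]\le0.042$.

Let $t^*=\min\{\nu,\sigma,T\}$. Then $w_{t^*}\ge0$, and optional stopping in~\eqref{eq:cash} gives $\E w_{t^*}\le\eps T$. Suppose that $\sigma\le T$ and $\sigma<\nu$. If $\sigma\le k$, then~\eqref{eq:cash} gives $w_\sigma+\eps\ge\frac34|z_\sigma|$. If $\sigma>k$, then $0\le W_\sigma(-1)\le w_\sigma+2\sqrt\eps+\eps-1$. In both cases $w_{t^*}\ge\sqrt\eps/2$, which has probability at most $2T\sqrt\eps=o(1)$.

Hence, with probability at least $0.9$, the walk is never frozen and $\sigma>T$. The regret is then at least $(T-k)/4$. So on some sequence that is never frozen, the expected regret is at least $0.9(T-k)/4\ge T/5$.
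\end{proof}

\end{document}
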